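\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{rmq}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The cost of learning the metric in Fermat $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Groisman, Jonckheere, Serres and Sued proved that Fr\'echet $k$-means are stable under perturbations of the metric, and hence consistent for the Fermat distance. We study how far these results can be made quantitative. We work on a closed manifold of dimension $\ell\ge2$, with any $k\ge1$, and with positive densities whose $k$-means cost grows quadratically away from its minimizer. Perturb a smooth density of this kind by $\eps$ in the uniform norm, inside a large enough $C^s$ ball. The worst displacement of the Fermat $k$-means then has exact order $\sqrt\eps$ if $s\le2$, and $\eps\log(1/\eps)$ if $s\ge3$.

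We then estimate the $k$-means from $n$ observations on a known manifold, over large enough classes of such densities. For $s\ge3$ the minimax rate is exactly $n^{-s/(2s+\ell)}$, whereas a fixed metric allows $n^{-1/2}$. For $s=2$ no exponent above $1/(\ell+3)$ is attainable over all these classes, so the centers are harder to estimate than the whole density.
\end{abstract}

\maketitle

\section{Introduction}

Data lying on a manifold are often clustered with a distance that has been computed from the same data. A leading example is the Fermat distance, which multiplies the length element by a negative power of the sampling density, so that travel through populated regions is cheap. Its empirical version converges \cite{HDH,GJS,FBMG}, and rates are available for it and for related conformal metrics \cite{GLMM,Taupin}. For the geodesic distance of an unknown smooth manifold, the minimax rate was found in \cite{ABL}. These works measure the error made on the distance. In clustering one also needs the error made on the centers.

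For a fixed metric this error is well understood. Pollard proved that empirical $k$-means are consistent and, at a nondegenerate minimizer, converge at rate $n^{-1/2}$ \cite{Pollard1,Pollard2}. On a compact manifold the same rate follows from quadratic growth of the cost \cite[Theorem 5.52]{vdV}. Some condition of this kind is needed, as the lower bound of \cite{HEH} near laws with several Fr\'echet means shows.

Groisman, Jonckheere, Serres and Sued \cite{GJSS} allowed the metric to vary. They proved that $k$-means are continuous in the measured Gromov--Hausdorff topology, and deduced the consistency of the empirical Fermat $k$-means on closed manifolds. They give no rate. The closest quantitative work we know is \cite{MM}, which gives upper bounds for computing a Fr\'echet mean on an unknown submanifold from a local sampling oracle, with a metric that does not depend on the density. In general, quadratic growth turns an error $\eps$ on the metric and the measure into an error $O(\sqrt\eps)$ on the centers. We ask whether this square root is real, and whether a better estimator could restore the rate $n^{-1/2}$.

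Our answers hold on every closed connected manifold of dimension $\ell\ge2$, for every $k$, under quadratic growth. The square root cannot be improved for densities bounded in $C^2$, although their Fermat metrics have bounded curvature. With three derivatives it is replaced by $\eps\log(1/\eps)$, where $\eps$ is the uniform error on the density, and the logarithm is necessary (Theorem \ref{thm:modulus}). For $C^s$ densities with $s\ge3$, the minimax rate for the centers is $n^{-s/(2s+\ell)}$ (Theorem \ref{thm:smooth}). For $C^2$ densities this formula fails: the best exponent lies between $1/(\ell+4)$ and $1/(\ell+3)$, about half of the exponent $2/(\ell+4)$ for the density itself (Theorem \ref{thm:rough}). We have not found these results in the literature for any $k$.

Two mechanisms produce the lower bounds. First, all the shortest paths of a cluster start at its center. A perturbation of height $\eps$ in an arbitrarily small ball around the center can therefore move it by order $\eps$. Second, a pattern of thin radial stripes offers fast lanes to the paths that start at its focal point, and almost none to paths that start slightly away from it. Such a pattern attracts a center and is hard to detect.

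We do not determine the rates for $2<s<3$, and we do not close the gap between the two exponents at $s=2$. Our estimators use the manifold and the smoothness class, and we make no computational claim for them. The lower bounds apply to all estimators, including that of \cite{GJSS}.

Section \ref{sec:main} contains the deterministic results and the two constructions. Section \ref{sec:app} applies them to i.i.d.\ samples.

\section{Main results and proofs}\label{sec:main}

\subsection{The modulus of continuity of Fermat $k$-means}

Let $(\M,g)$ be a smooth closed connected submanifold of $\R^D$ of dimension $\ell\ge2$, with volume measure $dy$. Fix $k\ge1$ and $\beta>0$. For a continuous $f>0$, the Fermat distance $d_f$ is the distance of the metric $g_f=f^{-2\beta}g$. In the notation of \cite{GJSS}, $\beta=(\alpha-1)/\ell$. Let $C_k(\M)$ be the space of nonempty sets with at most $k$ points, with the Hausdorff distance $d_H$ of $g$. Put
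\[
\Phi_f(S)=\int_\M d_f(S,y)^2f(y)\,dy,\qquad S\in C_k(\M),
\]
and let $\mathcal S_f$ be the set of minimizers. Multiplying $f$ by a constant multiplies $\Phi_f$ by a constant. We may therefore construct functions of mass close to one and normalize them afterwards.

We call $f$ \emph{$\kappa$-regular} if there is a set $S_f$ such that
\[
\Phi_f(S)-\Phi_f(S_f)\ge\kappa\,d_H(S,S_f)^2\qquad\text{for all }S\in C_k(\M),
\]
and \emph{regular} if this holds for some $\kappa>0$. Let $\HH(s,L)$ be the set of functions with $f\ge1/L$ and $\|f\|_{C^s}\le L$. For integer $s$, the derivatives of order $s-1$ are only required to be Lipschitz. The set $\HH(s,L)$ is convex, and compact for the uniform norm.

\begin{thm}\label{thm:modulus}
Let $f_0$ be a smooth positive regular density, and put
\[
\omega(\eps)=\sup\{d_H(S,S_{f_0}):\ f\in\HH(s,L)\text{ a density},\ \|f-f_0\|_\infty\le\eps,\ S\in\mathcal S_f\}.
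\]
If $L$ is large enough in terms of $f_0$ and $s$, then as $\eps\to0$,
\[
\omega(\eps)\asymp\sqrt\eps\quad\text{for }0<s\le2,\qquad\qquad
\omega(\eps)\asymp\eps\log(1/\eps)\quad\text{for }s\ge3.
\]
\end{thm}

The regularity assumption can be met on every manifold and for every $k$.

\begin{prop}\label{prop:dense}
The smooth regular densities are $C^\infty$-dense among the smooth positive densities.
\end{prop}

\begin{rmq}
If $\|f-f_0\|_\infty\le\eps$, the identity is an $O(\eps)$-isometry between the two Fermat spaces, and their measures are $O(\eps)$-close in total variation. Thus the continuity in \cite[Theorem 2.1]{GJSS} is no better than H\"older with exponent $1/2$. This is so even at a regular limit, and even among smooth manifolds with uniformly bounded curvature.
\end{rmq}

We begin with some elementary facts. The positive constants $c,C$ may change from line to line, and may depend on $\M,k,\beta,s,L$. If $1/L\le f,f'\le L$, then $\|\Phi_f-\Phi_{f'}\|_\infty\le C\|f-f'\|_\infty$. If moreover $f$ is $\kappa$-regular and $S'\in\mathcal S_{f'}$, then
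\begin{equation}\label{eq:basic}
\kappa\,d_H(S',S_f)^2\le(\Phi_f-\Phi_{f'})(S')-(\Phi_f-\Phi_{f'})(S_f)\le C\|f-f'\|_\infty .
\end{equation}

Every minimizer has exactly $k$ points, at mutual distances at least $c$. Indeed, deleting a point at distance $t$ from another raises the cost by at most $Ct$, whereas adding a point as far as possible from the others lowers it by at least $c$. Near a minimizer we can thus label the points and write $S=(x_1,\dots,x_k)$.

For smooth $f\in\HH(2,L)$, the curvature of $g_f$ is bounded, its injectivity radius is bounded below, and its geodesic flow is Lipschitz over bounded times, all uniformly in $f$. For smooth $f\in\HH(3,L)$ the flow is bounded in $C^2$. Given $S$, almost every $y$ is joined to $S$ by a unique unit speed shortest path $\gamma_y$. Differentiating the minimum that defines $d_f(S,y)$ gives
\begin{equation}\label{eq:first}
\frac{d}{dt}\Big|_{t=0}\Phi_{f+tu}(S)=\int d_f(S,y)^2u(y)\,dy-\beta\,\Lambda_f(S;u/f),
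\end{equation}
where
\[
\Lambda_f(S;v)=\int 2d_f(S,y)\Big(\int_0^{d_f(S,y)}v(\gamma_y(r))\,dr\Big)f(y)\,dy .
\]

The next three subsections contain the upper bound and the two constructions. Theorem \ref{thm:modulus} is deduced at the end of the section.

\subsection{Stability with three derivatives}

The measure $\Lambda_f(S;\cdot)$ is a transport density; see \cite{FBFP} for the relation between such densities and the cut locus. We shall differentiate it with respect to $S$.

Let $\gamma_{x,\theta}$ be the $g_f$-geodesic from $x$ with unit initial velocity $\theta$. We identify the unit spheres with $\mathbb S^{\ell-1}$ by rescaling a smooth local $g$-orthonormal frame. Fix a small constant $r_0=r_0(L)$, and for $0<h<r_0$ put
\[
\mathcal R^h_{f,x}u(\theta)=\int_h^{r_0}u(\gamma_{x,\theta}(r))\,\frac{dr}r,\qquad
[u]_{x,h}=\sup_{B(x,2L^\beta h)}\big(|u|+h|\nabla u|\big).
\]

\begin{prop}\label{prop:lip}
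Let $f,f'\in\HH(3,L)$, $u=f'-f$ and $0<h<r_0$. Let $\mathcal B\subset C_k(\M)$ be a ball of radius at most $c$ centered at an element of $\mathcal S_f$. The Lipschitz constant of $\Phi_{f'}-\Phi_f$ on $\mathcal B$ is at most
\[
C\|u\|_{L^{\ell+1}}+C\sup_{x\in S\in\mathcal B}\Big([u]_{x,h}+\sup_{0\le t\le1}\|\mathcal R^h_{f+tu,x}u\|_{L^1(\mathbb S^{\ell-1})}\Big).
\]
\end{prop}

The proof uses the cut times
\[
\mathsf c_i(S,\theta)=\sup\{t:\ d_f(S,\gamma_{x_i,\theta}(t))=t\}.
\]
For a fixed source, their Lipschitz continuity is due to Itoh and Tanaka \cite{IT}; see also \cite{LN,CR}. We need the source to move, a question raised in \cite[Remark B.19]{FGR}, and we need constants that are uniform in the metric. We therefore give a proof.

\begin{lemm}\label{lem:cut}
Let $f\in\HH(3,L)$ be smooth. On configurations whose points are at mutual distances at least $c$, the functions $\mathsf c_i$ are locally $C$-Lipschitz in $(S,\theta)$.
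\end{lemm}

\begin{proof}
Let $\Pi$ be the nearest point projection onto $\M$. For a path $\omega$ in a small neighborhood of $\M$ in $\R^D$, let $E(\omega)=\int|(\Pi\circ\omega)'|_{g_f}^2$. The integrand has bounded derivatives up to order three, for bounded velocities. Geodesics are critical for all variations in $\R^D$ with fixed ends.

Let $(S,\theta)$ and $(S',\theta')$ be at a small distance $\delta$. Their geodesics $\gamma,\gamma'$ are $C\delta$-close in $C^1$. Take $t$ slightly larger than $\mathsf c_i(S,\theta)$, and $\tau=C_*\delta$ with $C_*$ large. By symmetry it suffices to prove
\begin{equation}\label{eq:cutgoal}
d_f(S',\gamma'(t+\tau))<t+\tau .
\end{equation}

Let $\sigma:[0,t]\to\M$ be a shortest path of constant speed from $S$ to $\gamma(t)$. Its speed is less than one, so $w=\dot\gamma(t)-\dot\sigma(t)$ has norm $\vartheta>0$. Running the flow backwards shows that $\sigma$ and $\gamma$ are $C\vartheta$-close in $C^1$. Continue $\sigma$ by $\gamma$ on $[t,t+\tau]$, and add $\mu(\tau-|r-t|)_+w$ to this path at time $r$. The first variation of $E$ is $-2\mu\tau\vartheta^2$, and the remainder is at most $C\mu^2\tau\vartheta^2$. For a small constant $\mu$ we obtain a path $\omega$ from $S$ to $\gamma(t+\tau)$ with
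\begin{equation}\label{eq:corner}
E(\omega)\le t+\tau-c\tau\vartheta^2,\qquad\|\omega-\gamma\|_{W^{1,\infty}}\le C\vartheta .
\end{equation}

Fix a small constant $\vartheta_0$. If $\vartheta\ge\vartheta_0$, then $d_f(S,\gamma(t+\tau))\le t+\tau-c\tau$, and \eqref{eq:cutgoal} follows from the triangle inequality. If $\vartheta<\vartheta_0$, then $\sigma$ starts at $x_i$, because the points of $S$ are separated. Hence $z=\omega-\gamma$ vanishes at both ends. Since $\gamma$ is critical,
\[
E(\gamma+z)-E(\gamma)=\int_0^1(1-r)\,D^2E(\gamma+rz)[z,z]\,dr,
\]
and the same holds for $\gamma'$. The two right-hand sides differ by at most $C\delta\vartheta^2$. Therefore
\[
E(\gamma'+z)\le t+\tau-(c\tau-C\delta)\vartheta^2<t+\tau,
\]
which gives \eqref{eq:cutgoal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
We may assume that $f$ and $f'$ are smooth, by approximating them in $C^2$ with bounded $C^3$ norms. We first bound the derivative in $S$ of $\Lambda_f(S;v)$, for an arbitrary smooth $v$.

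\emph{Step 1. Polar coordinates.}
Write $\gamma=\gamma_{x_i,\theta}$, and let $\mathsf A(r)=\partial_\theta\gamma(r)$, a linear map from $\theta^\perp$ to $\dot\gamma(r)^\perp$. Let $J(r)$ be its determinant and $\lambda(r)$ its least singular value. By Fubini's theorem,
\begin{equation}\label{eq:polar}
\Lambda_f(S;v)=\sum_i\iint v(\gamma(r))\,W_i\,dr\,d\theta,\qquad
W_i=\int_r^{\mathsf c_i}2t\,f(\gamma(t))^{1+\beta\ell}J(t)\,dt,
\end{equation}
with $W_i=0$ for $r\ge\mathsf c_i$. By Lemma \ref{lem:cut}, $W_i$ is $C$-Lipschitz in $(S,\theta,r)$. We take $r_0$ so small that $\mathsf c_i\ge2r_0$.

Move $x_i$ in a unit direction $e$, and let $Y=\partial_e\gamma$. For almost every $S$,
\begin{equation}\label{eq:der}
\partial_e\Lambda_f(S;v)=\sum_j\iint v\,\partial_eW_j\,dr\,d\theta+\iint W_i\,dv(Y)\,dr\,d\theta .
\end{equation}
In the coordinates $(r,\theta)$, the vector $Y$ is $Z=(\langle e,\theta\rangle,\mathsf A^{-1}Y^\perp)$, where $\perp$ denotes the component normal to the geodesic. We now drop the index $i$.

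\emph{Step 2. The region $r\ge r_0$.}
Let $\tau=\mathsf c-r>0$. The symmetric operator $\mathsf A'\mathsf A^{-1}$ is the Hessian of $d_f(x_i,\cdot)$ on $\dot\gamma^\perp$, and
\[
-1/\tau-C\le\mathsf A'\mathsf A^{-1}\le C .
\]
The upper bound is the Hessian comparison theorem. For the lower bound, apply that theorem to $d_f(\gamma(t),\cdot)$ with $r<t<\mathsf c$. The sum of the two distance functions is minimal at $\gamma(r)$, and we let $t\uparrow\mathsf c$.

Integrating these bounds gives $\lambda(r)\ge c\tau$, and $|\mathsf A(t)w|\le C|\mathsf A(r)w|$ for all $w$ and $r\le t\le\mathsf c$. Thus each singular value of $\mathsf A(t)$ is at most $C$ times the corresponding one of $\mathsf A(r)$. It follows that $J(t)\le CJ(r)$ and that the cofactors of $\mathsf A(t)$ are at most $CJ(r)/\lambda(r)$. Since $\mathsf A$ has bounded first derivatives, the latter bound holds for the derivatives of $J(t)$ as well. Hence
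\begin{equation}\label{eq:W}
W\le C\tau J,\qquad|\nabla_{S,\theta,r}W|\le CJ+C\tau J/\lambda\le CJ .
\end{equation}
Also $|Z|\le C/\lambda$ and $|\nabla Z|\le C/\lambda^2$. We conclude that
\[
|WZ|\le C\tau,\qquad|\nabla(WZ)|\le CJ/\lambda\le C .
\]
In particular $WZ$, extended by zero past the cut time, is Lipschitz.

\emph{Step 3. The region $r\le r_0$.}
In a parallel frame, $\mathsf A$ and $Y^\perp$ solve the Jacobi equation, whose coefficients have bounded $\theta$-derivatives. Therefore
\[
\mathsf A=r(I+O(r^2)),\qquad Y^\perp=e^\perp+O(r),\qquad W=W|_{r=0}+O(r),
\]
and these expansions can be differentiated once in $\theta$. The divergence with respect to $dr\,d\theta$ is thus
\[
\operatorname{div}(WZ)=\Omega(\theta)/r+O(1),\qquad \Omega=\operatorname{div}_\theta(W|_{r=0}\,e^\perp),\qquad|\Omega|\le C .
\]

\emph{Step 4. Integration by parts.}
In the last term of \eqref{eq:der}, integrate by parts on $\{r\ge h\}$. The boundary term at $r=h$ and the integral over $\{r<h\}$ are at most $C[v]_{x_i,h}$. The term containing $\Omega$ is at most $C\|\mathcal R^h_{f,x_i}v\|_{L^1}$. All the remaining terms of \eqref{eq:der} are bounded, in each Voronoi cell, by
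\[
C\iint_{r\le r_0}|v|\,dr\,d\theta+C\iint_{r_0\le r<\mathsf c}|v|\,\frac J\lambda\,dr\,d\theta\le C\|v\|_{L^{\ell+1}} .
\]
This is H\"older's inequality for the volume $J\,dr\,d\theta$. Indeed $J^{-1/\ell}\le Cr^{-1+1/\ell}$ in the first region and $J\lambda^{-1-1/\ell}\le C\tau^{-1/\ell}$ in the second, and both are integrable.

Finally, integrate \eqref{eq:first} along $f+tu$, and apply the bound just proved to $f+tu$ and $v=u/(f+tu)$. The first term of \eqref{eq:first} is $C\|u\|_{L^1}$-Lipschitz in $S$. Along a geodesic from $x$, the function $1/(f+tu)$ differs from its value at $x$ by $O(r)$. Hence $\|\mathcal R^hv\|_{L^1}\le C\|\mathcal R^hu\|_{L^1}+C\|u\|_{L^{\ell+1}}$, and the proposition follows.
\end{proof}

\subsection{Perturbations near the centers}\label{ssec:tilt}

The perturbations of this subsection move the centers, and they also restore regularity when another perturbation has destroyed it. The second use follows the classical principle that a generic linear tilt makes a minimizer nondegenerate \cite{SR}. Here the tilt must come from a change of the density, and the constants must not depend on its scale.

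Fix a smooth density $f_0>0$ and $S_0=(b_1,\dots,b_k)\in\mathcal S_{f_0}$. Constants may now depend on $f_0$. Using $g_{f_0}$-normal coordinates at the $b_i$, we regard a configuration near $S_0$ as a vector $S\in\R^{k\ell}$, with $S_0=0$. Outside this chart we put $|S|=d_H(S,S_0)$.

Let $\chi\ge0$ be smooth on $[0,\infty)$, constant near $0$, supported in $[0,1)$, with integral one. The map $\Psi(z)=\chi(|z|)z$ on $\R^\ell$ satisfies
\begin{equation}\label{eq:Psi}
\int_0^\infty D\Psi(r\theta)\,dr=I-\theta\otimes\theta\qquad(|\theta|=1).
\end{equation}
Let $\rho>0$ be small and let $\mathcal D$ be a nonempty finite subset of $[\rho,\sqrt\rho]$. Define $\psi:\M\to\R^{k\ell}$ by letting its $i$th block be
\[
\frac1{|\mathcal D|}\sum_{\varrho\in\mathcal D}\Psi(z/\varrho)
\]
in the chart at $b_i$, and zero elsewhere. Let $f\in\HH(2,L)$ be smooth and equal to $f_0$ on the coordinate balls $B(b_i,4\sqrt\rho)$. For $a\in\R^{k\ell}$ with $|a|\le\rho^3$, put
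\[
f^a=f\,(1+a\cdot\psi)^{-1/\beta},\qquad d_a=d_{f^a},\qquad F(a,S)=\Phi_{f^a}(S),\qquad T=\partial_aF .
\]
Throughout, $\rho$ is small in terms of $f_0$ and $L$, and \emph{constants do not depend on $\rho$ or $\mathcal D$}.

The functions $f^a$ are bounded in $C^2$. The length element is multiplied by $1+a\cdot\psi$, so $d_a(S,y)$ is an infimum of affine functions of $a$. Consequently, for every $S$,
\begin{equation}\label{eq:semia}
F(a',S)\le F(a,S)+T(a,S)\cdot(a'-a)+C|a'-a|^2 .
\end{equation}

\begin{lemm}\label{lem:twist}
Suppose that $S$ minimizes $F(a,\cdot)$ and $|S|\le\rho^{5/4}$. There is a symmetric matrix $Q$, with $cI\le Q\le CI$, such that
\[
|T(a,S')-T(a,S)-Q(S'-S)|\le C\rho^{1/4}|S'-S|\qquad\text{for }|S'|\le\rho^{5/4}.
\]
\end{lemm}

\begin{proof}
\emph{Step 1. One geodesic.}
Let $|x|\le\rho$ in the chart at $b_i$. Let $p$ be a covector at $x$, of bounded $g_{f^a}$-norm $t$, and let $\gamma$ be the unit speed $g_{f^a}$-geodesic from $x$ with velocity $\theta$ dual to $p/t$. Write $\psi_a=\psi/(1+a\cdot\psi)$, and define
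\[
\Xi(a,x,p)=2t\int_0^{\min(t,3\sqrt\rho)}\psi_a(\gamma(r))\,dr,\qquad\Xi(a,x,0)=0 .
\]
Only the $i$th block of $\Xi$ is nonzero. The term of scale $\varrho$ in $\psi(\gamma(r))$ vanishes for $r\ge3\varrho$. So on $[0,3\sqrt\rho]$,
\[
\int|\nabla\psi(\gamma)|\,dr\le C,\qquad\int\big(|\psi(\gamma)|+r|\nabla\psi(\gamma)|\big)\,dr\le C\sqrt\rho .
\]
The Christoffel symbols at $\gamma(r)$ are $O(r+\rho)$. Their space derivatives are bounded, and their $a$-derivatives are $O(|\nabla\psi|)$. The geodesic equation therefore gives
\[
\gamma(r)=x+r\theta+O(r^2(r+\rho)),\qquad\partial_x\gamma=I+O(r),\qquad|\partial_\theta\gamma|+|\partial_a\gamma|\le Cr .
\]
It follows that
\begin{equation}\label{eq:Xi}
|\partial_p\Xi|+|\partial_a\Xi|\le C\sqrt\rho,\qquad
\partial_x\Xi=2|p|\,(I-\hat p\otimes\hat p)+O(\sqrt\rho+|x|/\rho),
\end{equation}
where $\hat p=p/|p|$. For the last formula with $t\ge3\sqrt\rho$, replace $\gamma(r)$ by $r\theta$ in the term of scale $\varrho$. This costs $O(|x|/\varrho+\varrho^2)$, and \eqref{eq:Psi} applies. For $t<3\sqrt\rho$, both $\partial_x\Xi$ and $|p|$ are $O(\sqrt\rho)$.

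\emph{Step 2. Semiconcavity.}
Let $|S|\le\rho$, and let $\gamma:[0,1]\to\M$ be a $d_a$-shortest path from $S$ to $y$, of constant speed, starting at $x_i$. Let $p$ be its initial covector. Let $P=P(a,S,y)\in\R^{k\ell}$ have $i$th block $p$ and other blocks zero, and define $\Xi(a,S,P)$ block by block. For $|S'|\le\rho$ and $|a'|\le\rho^3$,
\begin{multline}\label{eq:joint}
d_{a'}(S',y)^2\le d_a(S,y)^2+\Xi(a,S,P)\cdot(a'-a)-2P\cdot(S'-S)\\
+C\big(|a'-a|^2+|S'-S|^2\big).
\end{multline}
To see this, consider the $g_{f^{a'}}$-energy of the path $\omega(r)=\Pi(\gamma(r)+(1-r)(x_i'-x_i))$, with the difference taken in $\R^D$. Its first derivatives in $a'$ and $x_i'$ at $(a,x_i)$ are $\Xi$ and $-2p$. Here we use that a shortest path from $S$ does not meet the support of $\psi$ after length $3\sqrt\rho$. The pure second derivatives are bounded. The mixed one is at most $C+C\int|\nabla\psi(\omega)||\dot\omega|^2$. The term of scale $\varrho$ is met only while $r|p|\le C\varrho$, so it contributes at most $C\varrho^{-1}(|p|+\rho)^2\min(1,\varrho/|p|)\le C$. This proves \eqref{eq:joint}.

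\emph{Step 3. Stability of the initial covectors.}
Now let $S$ be the minimizer in the statement. By \eqref{eq:joint}, the function
\[
\phi_y(S')=d_a(S,y)^2-2P(a,S,y)\cdot(S'-S)+C|S'-S|^2-d_a(S',y)^2
\]
is nonnegative and convex. Minimality of $S$ gives first $\int Pf^a\,dy=0$, and then $\int\phi_y(S')f^a\,dy\le C|S'-S|^2$. The maximum of $\phi_y$ on a cube is at most the sum of its values at the vertices. Hence
\begin{equation}\label{eq:phi}
\int\sup_{|S'-S|\le t}\phi_y(S')\,dy\le Ct^2\qquad(t\le4\rho^{5/4}).
\end{equation}
The subgradients of $\phi_y$ on $B(S,t)$ have norm at most $t^{-1}\sup_{B(S,2t)}\phi_y$. Therefore
\begin{equation}\label{eq:P}
\int|P(a,S',y)-P(a,S,y)|\,dy\le C|S'-S| .
\end{equation}

\emph{Step 4. Conclusion.}
By \eqref{eq:first},
\[
T(a,S')=\int\Big(\Xi\big(a,S',P(a,S',y)\big)-\beta^{-1}d_a(S',y)^2\psi_a(y)\Big)f^a(y)\,dy .
\]
The second term is $C\sqrt\rho$-Lipschitz in $S'$. By \eqref{eq:Xi} and \eqref{eq:P}, replacing $P(a,S',y)$ by $P(a,S,y)$ in the first term costs at most $C\sqrt\rho\,|S'-S|$. The formula for $\partial_x\Xi$ then proves the estimate, with $Q$ block diagonal and
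\[
Q_i=\int_{\text{cell of }x_i}2|p|\,(I-\hat p\otimes\hat p)\,f^a(y)\,dy .
\]
The cell contains a ball of radius $c$ on which $y\mapsto p$ is uniformly bi-Lipschitz. Since $\ell\ge2$, we get $Q_i\ge cI$.
\end{proof}

We write $F_0$ and $T_0$ for $F$ and $T$ when $f=f_0$, and put $l(a)=F_0(0,0)+a\cdot T_0(0,0)$.

\begin{lemm}\label{lem:response}
Suppose that $f_0$ is regular and $|a|\le\rho^3$. Every minimizer $S$ of $F_0(a,\cdot)$ satisfies $|S|\ge c|a|$. Moreover, for every $S\in C_k(\M)$,
\begin{equation}\label{eq:sandwich}
c|S|^2-C|a|^2\le F_0(a,S)-l(a)\le C(|S|^2+|a|^2).
\end{equation}
\end{lemm}

\begin{proof}
For $a=0$, \eqref{eq:sandwich} follows from regularity, \eqref{eq:joint} and $\int Pf_0=0$. Now let $a\ne0$, and let $m$ be the supremum of $|S|$ over the minimizers of $F_0(ta,\cdot)$, $0\le t\le1$. By \eqref{eq:basic}, $m\le C\rho^{3/2}$. Apply Lemma \ref{lem:twist} twice at one such minimizer. For $|S|\le\rho^{5/4}$ this gives
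\begin{equation}\label{eq:twice}
T_0(ta,S)-T_0(ta,0)=Q_tS+O\big(\rho^{1/4}(|S|+m)\big),\qquad cI\le Q_t\le CI .
\end{equation}
Put $D_t(S)=F_0(ta,S)-F_0(ta,0)-F_0(0,S)+F_0(0,0)$. Integrating in $t$,
\begin{equation}\label{eq:D}
|D_t(S)|\le C|a|\,(|S|+\rho^{1/4}m).
\end{equation}
A minimizer $S$ of $F_0(ta,\cdot)$ has $c|S|^2\le-D_t(S)\le C|a|m$. Hence $m\le C|a|$.

Integrate \eqref{eq:twice} with $S=-\mu a$, where $\mu$ is a small constant. For small $\rho$ we get
\[
F_0(a,-\mu a)-F_0(a,0)\le(C\mu^2-c\mu+C\rho^{1/4})|a|^2\le-c'|a|^2 .
\]
A minimizer $S$ of $F_0(a,\cdot)$ therefore has $D_1(S)\le-c'|a|^2$, and \eqref{eq:D} gives $|S|\ge c|a|$.

We turn to \eqref{eq:sandwich}. If $|S|\le\rho^{5/4}$, then $|D_1(S)|\le C|a|(|S|+|a|)$. Otherwise $|D_1(S)|\le C|a|\le C\sqrt\rho\,|S|^2$. So it suffices to prove that $|F_0(a,0)-l(a)|\le C|a|^2$. The upper bound is \eqref{eq:semia}.

For the lower bound, let $P=P(a,0,y)$ and $P_0=P(0,0,y)$, and let $\phi_y$ be the convex function attached to the minimizer $0$ of $F_0(0,\cdot)$. Apply \eqref{eq:joint} from $(a,0)$ to $(0,S')$, with $|S'|=|a|$. This gives
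\[
d_a(0,y)^2\ge d_0(0,y)^2+a\cdot\Xi(a,0,P)+2(P-P_0)\cdot S'-\phi_y(S')-C|a|^2 .
\]
Choose $S'$ in the direction of $P-P_0$. By \eqref{eq:Xi}, replacing $\Xi(a,0,P)$ by $\Xi(0,0,P_0)$ costs at most $C\sqrt\rho\,|a|(|P-P_0|+|a|)$. Hence
\[
d_a(0,y)^2\ge d_0(0,y)^2+a\cdot\Xi(0,0,P_0)-\sup_{|S'|\le|a|}\phi_y(S')-C|a|^2 .
\]
Multiply by $f_0^a=f_0(1-a\cdot\psi/\beta+O(|a|^2))$, integrate, and use \eqref{eq:phi}.
\end{proof}

\begin{lemm}\label{lem:repair}
Suppose that $f_0$ is regular. For every $K\ge0$ there are $\kappa,\delta_0>0$, depending on $f_0,L,K$, with the following property. If $0<\delta\le\min(\delta_0,\rho^3/4)$ and $\|f-f_0\|_\infty\le K\delta^2$, then $f^a$ is $\kappa$-regular for all $a\in B(0,\delta)$ outside a set of relative volume at most $1/10$.
\end{lemm}

\begin{proof}
Constants may depend on $K$. Put $G=F-l$ and $V(a)=\min_SG(a,S)$. By \eqref{eq:sandwich}, for $|a|\le4\delta$,
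\begin{equation}\label{eq:coarse}
c|S|^2-C\delta^2\le G(a,S)\le C(|S|^2+\delta^2).
\end{equation}
By \eqref{eq:semia}, $H(a)=C|a|^2-V(a)$ is convex. Since $|H|\le C\delta^2$ on $B(0,4\delta)$, its Laplacian is a positive measure $\mathfrak m$ with $\mathfrak m(B(0,3\delta))\le C\delta^{k\ell}$. By the Hardy--Littlewood maximal inequality, all $a\in B(0,\delta)$ outside a set of relative volume $1/10$ satisfy $\mathfrak m(B(a,t))\le Ct^{k\ell}$ for every $t\le2\delta$.

Fix such an $a$, and subtract from $H$ a supporting affine function at $a$. The difference is nonnegative and convex. By Green's formula its mean on $B(a,t)$ is at most $Ct^2$, so its supremum on $B(a,t/2)$ is at most $Ct^2$. Thus $V$ is differentiable at $a$, and
\begin{equation}\label{eq:touch}
V(a')\ge V(a)+\nabla V(a)\cdot(a'-a)-C|a'-a|^2\qquad(|a'-a|\le\delta).
\end{equation}

Let $S$ minimize $G(a,\cdot)$, so that $\nabla V(a)=\partial_aG(a,S)$. For a large $C_1$, \eqref{eq:coarse} shows that $|S|\le C_1\delta$, and it gives the required growth at every $S'$ with $|S'|>C_1\delta$. If $\delta_0$ is small, then $C_1\delta\le\delta^{5/12}\le\rho^{5/4}$. For $|S'|\le C_1\delta$, take $a'=a-\mu(S'-S)$ with a small constant $\mu$. Combining $V(a')\le G(a',S')$ with \eqref{eq:semia} and \eqref{eq:touch},
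\begin{equation}\label{eq:growth}
G(a,S')-G(a,S)\ge\mu\,\big(T(a,S')-T(a,S)\big)\cdot(S'-S)-C\mu^2|S'-S|^2 .
\end{equation}
By Lemma \ref{lem:twist}, this is at least $c\mu|S'-S|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
We first make the minimizer unique, by the usual argument of generic differentiability. Let $f_*>0$ be smooth, and let $(\varphi_j)$ be smooth functions that are dense in $C(\M)$. Put $w=1+\sum_ja_j\varphi_j$ and $f=f_*w^{-1/\beta}$. The $a_j$ are independent and uniform on intervals around $0$, so short that the series converges and is small in $C^\infty$.

The minimum of $\Phi_f$ is Lipschitz in each $a_j$, so almost surely all its partial derivatives exist. By \eqref{eq:first}, the signed measure $d_f(S,\cdot)^2f\,dy-\beta\Lambda_f(S;\cdot)$ is then the same for all $S\in\mathcal S_f$. By \eqref{eq:polar} and \eqref{eq:W}, the density $W/J$ of $\Lambda_f(S;\cdot)$ is bounded away from $S$, and it tends to infinity at each point of $S$. So the measure determines $S$, and the minimizer is unique.

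Take this function, normalized, as $f_0$, and fix $\rho$. For small $a$, all minimizers of $F_0(a,\cdot)$ satisfy $|S|<\rho^{5/4}/2$. By Alexandrov's theorem, \eqref{eq:touch} holds locally, with some constant, at almost every $a$. At such an $a$ all minimizers have the same value of $T$, so they coincide by Lemma \ref{lem:twist}. Inequality \eqref{eq:growth} gives quadratic growth near the minimizer, and compactness extends it to $C_k(\M)$.
\end{proof}

\subsection{Radial stripes}

Let $f_0$ be smooth and regular. In this subsection lengths refer to $g_{f_0}$, we write $d=d_{f_0}$, and the constants $c,C$ depend only on $\M,k,\beta,f_0$. The construction has a small radius $R$, a large number $M$, and a parameter $\eta$ that tends to zero last. Put
\[
\Delta=\eta\sqrt R .
\]
Choose $x_0$ with $d(x_0,b_1)=\Delta$. Let $(r,\theta)$ be polar normal coordinates at $x_0$, in which $b_1=\Delta e_1$. In the band $\{|\theta_1|<1/10\}$, choose $N\ge c(M\eta)^{1-\ell}$ disjoint caps of radius $M\eta$. Let $0\le\zeta_j\le1$ be a smooth function supported in the $j$th cap, equal to one on the concentric cap of half the radius, with derivatives of order $i\le2$ bounded by $C(M\eta)^{-i}$. Let $\chi_1\ge0$ be smooth, supported in $(1,2)$, with integral one. For $\xi\in[-A,A]^N$, where $A\ge1$, put
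\[
w=\eta^2\chi_1(r/R)\sum_j\xi_j\zeta_j(\theta),\qquad u=w\cos(\theta_1/\eta),\qquad f_\xi=f_0\,(1-u/\beta).
\]
Then $\|f_\xi-f_0\|_\infty\le CA\eta^2$ and $\|f_\xi\|_{C^2}\le CA/R^2$. We abbreviate $d_\xi=d_{f_\xi}$ and $\Phi_\xi=\Phi_{f_\xi}$.

\begin{prop}\label{prop:stripes}
There are constants $\xi_*\ge1$ and $\iota,c_*>0$ such that, for every $A\ge\xi_*$, one can choose $R$ and $M$ for which the following holds for all small $\eta$ and all $\xi\in[-A,A]^N$.
\begin{enumerate}
\item[(a)] If $\sum_j|\xi_j|\le2\iota N$, then $\Phi_\xi(S)\ge\min\Phi_\xi+c_*\Delta^2$ whenever $|S|\ge\Delta/4$.
\item[(b)] If $\xi_j=\xi_*$ for at least $N/4$ indices, then $\Phi_\xi(S)\ge\min\Phi_\xi+c_*\Delta^2$ whenever $|S|\le\Delta/2$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $|\Phi_\xi-\Phi_0|\le CA\eta^2$, regularity gives $\Phi_\xi(S)\ge\Phi_\xi(0)+\Delta^2$ for $|S|\ge C\sqrt A\,\eta$. We may thus assume that $|S|\le C\sqrt A\,\eta$. We write $\mathcal E$ for any quantity of absolute value at most $CA^2(\sqrt R+1/M)\Delta^2$.

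The length element of $d_\xi$ is $1+u+O(A^2\eta^4)$ times that of $d$. Consider a shortest path from $S$, for either metric, that meets $B(x_0,2R)$. It starts at $x_1$, and its length up to its last visit to this ball is at most $3R$. Hence $|d_\xi(S,y)-d(S,y)|\le CA\Delta^2$, and every $d_\xi$-shortest path from $S$ to $y$ has length at most
\begin{equation}\label{eq:excess}
d(S,y)+CA\Delta^2 .
\end{equation}
The change of the measure contributes at most $CA\eta^2R^{\ell+2}$ to the cost. Consequently
\begin{equation}\label{eq:lin}
\Phi_\xi(S)-\Phi_0(S)=\int_{d(S,y)\ge4R}2d(S,y)\big(d_\xi(S,y)-d(S,y)\big)f_0(y)\,dy+\mathcal E .
\end{equation}

\emph{Step 1. Each cap affects only nearby directions.}
We claim that, if $M$ is large in terms of $A$ and $R$,
\begin{equation}\label{eq:s1}
|\Phi_\xi(S)-\Phi_0(S)|\le C\Delta^2\,\frac1N\sum_j|\xi_j|+\mathcal E .
\end{equation}
Let $\gamma_y$ be the $d$-shortest path from $S$ to $y$. In polar coordinates one sees that the points $y$ for which $\gamma_y$ cannot be prolonged by $R$, as a shortest path from $S$, have volume at most $CR$. They contribute $\mathcal E$ to \eqref{eq:lin}.

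Take any other $y$ with $d(S,y)\ge4R$, and let $y'$ be the end of the prolongation. Let $z\in\operatorname{supp}u$ lie on a shortest path from $S$ to $y$ for either metric. Let $\vartheta$ be the angle at $y$ between $\gamma_y$ and a $d$-shortest path from $z$. Cutting the corner at $y$, as in \eqref{eq:corner}, gives
\[
d(S,y)+R=d(S,y')\le d(S,z)+d(z,y)+R-cR\vartheta^2 .
\]
By \eqref{eq:excess}, $\vartheta\le C\sqrt A\,\eta$. Running the flow backwards from $y$, we see that $z$ is within $C\vartheta$ of $\gamma_y$. Hence $\gamma_y$ starts at $x_1$, and the polar angle of $z$ is within $C(A,R)\eta$ of the initial direction $\theta(y)$ of $\gamma_y$.

Take $M\ge C(A,R)$. Both shortest paths then meet only the stripes of caps whose centers are within $2M\eta$ of $\theta(y)$. So $|d_\xi(S,y)-d(S,y)|$ is at most $C\Delta^2$ times the sum of $|\xi_j|$ over these caps, plus $O(A^2\eta^4)$. A given cap is involved for a set of $y$ of volume at most $C(M\eta)^{\ell-1}\le C/N$. This proves \eqref{eq:s1}.

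\emph{Step 2. The focal point gains.}
Let $S^*=(x_0,b_2,\dots,b_k)$. Under the hypothesis of (b), we claim that
\begin{equation}\label{eq:s2}
\Phi_\xi(S^*)\le\Phi_0(0)+(C-c\,\xi_*)\Delta^2+\mathcal E .
\end{equation}
The distances to the points of the other Voronoi cells do not increase. Let $y$ belong to the cell of $x_0$, with direction $\theta$ and $d(x_0,y)\ge4R$. Given $\theta'$ with $|\theta'-\theta|\le C\eta$, follow the ray $\theta'$ up to radius $2R$, turn at a constant rate to reach the ray $\theta$ at radius $3R$, and continue to $y$. This adds at most $CR\eta^2=C\Delta^2$ to the length.

We can always choose $\theta'$ so that $u$ vanishes on its ray. If $\theta$ is within $M\eta/4$ of the center of a cap with $\xi_j=\xi_*$, we choose instead $\cos(\theta_1'/\eta)=-1$, and the integral of $u$ along the path is $-\xi_*\Delta^2$. The corresponding points $y$ include a set of volume at least $c$ at distance at least $c$ from $S^*$. Since $\Phi_0(S^*)\le\Phi_0(0)+C\Delta^2$, formula \eqref{eq:lin} gives \eqref{eq:s2}.

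\emph{Step 3. The points near $b_1$ do not gain.}
We claim that
\begin{equation}\label{eq:s3}
\Phi_\xi(S)\ge\Phi_0(S)+\mathcal E\qquad\text{for }|S|\le\Delta/2 .
\end{equation}
In our coordinates $x_1=\Delta(e_1+v)$ with $|v|\le0.51$. On the annulus $R\le r\le2R$, let $\mathsf n=\nabla d(x_1,\cdot)$ and $\Gamma=d\theta_1(\mathsf n)$. The function $\Gamma$ is smooth in $x_1$ and vanishes identically when $x_1=x_0$. After dilation by $1/R$, the metric is Euclidean up to $O(R^2)$ in every $C^j$ norm. Expanding in $x_1$ therefore gives
\[
\Gamma=-\frac{\Delta}{r^2}\Big((e_1+v)\cdot(e_1-\theta_1\theta)+O(R^2+\Delta/R)\Big),\qquad
|\nabla\Gamma|\le\frac{C\Delta}{R^3},\qquad|\mathsf n-\partial_r|\le\frac{C\Delta}R .
\]
In particular $|\Gamma|\ge c\Delta/R^2$ in the band. Define $U=\eta\,(w/\Gamma)\sin(\theta_1/\eta)$, extended by zero. We have $|w|\le CA\eta^2$, $|\partial_rw|\le CA\eta^2/R$ and $|\nabla w|\le CA\eta/(MR)$. It follows that
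\[
|dU(\mathsf n)-u|\le\eta\,|d(w/\Gamma)(\mathsf n)|\le CA\eta^2(\sqrt R+1/M),\qquad|\nabla U|\le CA\Delta .
\]

Let $\sigma$ be a $d_\xi$-shortest path from $S$ to $y$, where $d(S,y)\ge4R$, parametrized by $g_{f_0}$-length. If it misses the annulus, then $d_\xi(S,y)\ge d(S,y)$. Otherwise it starts at $x_1$ and spends time at most $3R$ there. The function $t-d(x_1,\sigma(t))$ is nondecreasing, with derivative $|\dot\sigma-\mathsf n|^2/2$ in the annulus. By \eqref{eq:excess} and the Cauchy--Schwarz inequality, the integral of $|\dot\sigma-\mathsf n|$ over these times is at most $C\sqrt{AR}\,\Delta$. Since $U$ vanishes at both ends of $\sigma$,
\[
\int_\sigma u=\int_\sigma\big(u-dU(\mathsf n)\big)+\int_\sigma dU(\mathsf n-\dot\sigma)=\mathcal E .
\]
Thus $d_\xi(S,y)\ge d(S,y)+\mathcal E$, and \eqref{eq:s3} follows.

\emph{Step 4. Choice of the constants.}
Choose $\xi_*$ so that $C-c\,\xi_*\le-2$ in \eqref{eq:s2}. Choose $c_*\le1$ so that $\Phi_0(S)-\Phi_0(0)\ge4c_*\Delta^2$ for $|S|\ge\Delta/4$. Choose $\iota$ so that, in case (a), the main term of \eqref{eq:s1} is at most $c_*\Delta^2$. These choices do not involve $A$. Given $A$, take $R$ small and then $M$ large, so that the errors $\mathcal E$ are at most $c_*\Delta^2/2$ in absolute value. Then (a) follows from \eqref{eq:s1} at $S$ and at $0$, and (b) follows from \eqref{eq:s2} and \eqref{eq:s3}.
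\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modulus}]
Let $s\le2$. The upper bound is \eqref{eq:basic}. For the lower bound, apply Proposition \ref{prop:stripes}(b) with $A=\xi_*$, all $\xi_j$ equal to $\xi_*$, and $\eta=c\sqrt\eps$.

Let $s\ge3$. By \eqref{eq:basic}, every $S\in\mathcal S_f$ lies in a small ball around $S_{f_0}$. By Proposition \ref{prop:lip} with $h=\eps$, the function $\Phi_f-\Phi_{f_0}$ is $C\eps\log(1/\eps)$-Lipschitz there. The first inequality of \eqref{eq:basic} gives the upper bound.

For the lower bound, let $\mathcal D$ consist of the numbers $2^j\rho$ in $[\rho,\sqrt\rho]$, and take $|a|=\rho^s$. Then $f_0^a$ is bounded in $C^s$. Since $\sum_{\varrho\in\mathcal D}|\Psi(z/\varrho)|\le C$, we have $\|f_0^a-f_0\|_\infty\le C\rho^s/\log(1/\rho)$, also after normalization. Choose $\rho$ so that this bound equals $\eps$. By Lemma \ref{lem:response}, the minimizers move by at least $c\rho^s\ge c\,\eps\log(1/\eps)$.
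\end{proof}

\section{Applications}\label{sec:app}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$. Let $\mathcal F(s,L,\kappa)$ be the set of $\kappa$-regular probability densities in $\HH(s,L)$. The minimax risk for the Fermat $k$-means is
\[
\mathfrak R_n(s,L,\kappa)=\inf_{\hat S}\ \sup_{f\in\mathcal F(s,L,\kappa)}\E_f\,d_H(\hat S,S_f).
\]
The infimum is over all estimators with values in $C_k(\M)$, which may use $\M$ and the parameters of the class. Constants may now depend on $\kappa$.

\subsection{The minimax rate for smooth densities}

\begin{thm}\label{thm:smooth}
Let $s\ge3$. If $L$ is large enough and $\kappa>0$ is small enough, then as $n\to\infty$,
\[
\mathfrak R_n(s,L,\kappa)\asymp n^{-s/(2s+\ell)} .
\]
The upper bound holds for all $L$ and $\kappa$.
\end{thm}

\begin{rmq}
The lower bound is local: its proof uses only densities that converge uniformly to an arbitrary smooth regular $f_0$. By Proposition \ref{prop:dense}, the loss of the rate $n^{-1/2}$ occurs near every smooth positive density. It is not caused by near ties between distant minimizers, since $\kappa$ stays fixed.
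\end{rmq}

\begin{proof}
Put $h=n^{-1/(2s+\ell)}$, so that $nh^\ell=h^{-2s}$.

\emph{Step 1. The lower bound.}
Take a smooth regular density $f_0$. In Subsection \ref{ssec:tilt}, let $f=f_0$, $\rho=h$, $\mathcal D=\{h\}$ and $\delta=\mu h^s$, with a small constant $\mu\le1/4$. By Lemma \ref{lem:repair} there is an $a$ with $\delta/2\le|a|\le\delta$ for which $f_0^a$ is regular, with a constant independent of $n$. Let $f_1$ be its normalization. Then $f_0,f_1\in\mathcal F(s,L,\kappa)$, and $d_H(S_{f_0},S_{f_1})\ge c\mu h^s$ by Lemma \ref{lem:response}. Moreover
\[
\int\frac{(f_1-f_0)^2}{f_0}\le C\delta^2h^\ell=\frac{C\mu^2}n .
\]
For small $\mu$ the two laws of the sample are within $1/2$ in total variation. Le Cam's two-point argument \cite[Chapter 2]{Tsybakov} gives $\mathfrak R_n\ge ch^s$.

\emph{Step 2. A preliminary estimator.}
Applying the uniform stability bound to a density estimator would lose logarithmic factors. We avoid this by fitting each of the three quantities in Proposition \ref{prop:lip}.

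A partition of unity and smooth Euclidean kernels of sufficiently high order give kernels $K_b$ on $\M$ such that, for small $b$ and $f\in\HH(s,L)$,
\[
|K_b(z,y)|\le Cb^{-\ell}\mathbf 1_{\{|z-y|\le Cb\}},\qquad\Big|\int K_b(z,y)f(y)\,dy-f(z)\Big|\le Cb^s .
\]
Split the sample in two halves. Let $\bar f^{\,1}_b(z)$ and $\bar f^{\,2}_b(z)$ be the averages of $K_b(z,X_j)$ over each half. By Rosenthal's inequality,
\begin{equation}\label{eq:moments}
\sup_z\E|\bar f^{\,i}_h(z)-f(z)|^m\le C_mh^{sm}\qquad(m\ge2).
\end{equation}
Taylor's formula and the equivalence of norms on polynomials give, for $\|u\|_{C^s}\le2L$ and $|x'-x|\le h$,
\begin{equation}\label{eq:interp}
[u]_{x',h}\le Ch^s+Ch^{-\ell}\int_{B(x,h)}|u|\le Ch^s+Ch^{-1/8}\|u\|_{L^{8\ell}} .
\end{equation}

All the minimizations below are of continuous functions on compact sets, and we choose the minimizers measurably. Let $\tilde f$ minimize $\|\varphi-\bar f^{\,1}_h\|_{L^{8\ell}}$ over $\varphi\in\HH(s,L)$, and let $\tilde S=(\tilde x_1,\dots,\tilde x_k)\in\mathcal S_{\tilde f}$. By \eqref{eq:moments} with $m$ large, the event
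\[
\mathcal G=\{\|\tilde f-f\|_{L^{8\ell}}\le h^{s-1/8}\}
\]
has probability at least $1-Ch^s$. We condition on the first half of the sample and assume $\mathcal G$.

\emph{Step 3. Integrals along rays.}
Let $\mathcal R_i=\mathcal R^h_{\tilde f,\tilde x_i}$, and let $\gamma$ be the $g_{\tilde f}$-geodesic from $\tilde x_i$ in the direction $\theta$. We estimate $\mathcal R_if(\theta)$ by
\[
\hat{\mathcal R}_i(\theta)=\int_h^{r_0}\bar f^{\,2}_{b(r)}(\gamma(r))\,\frac{dr}r,\qquad b(r)=h\,(h/r)^{1/\ell}.
\]
The bias is at most $C\int_h^{r_0}b(r)^s\,dr/r\le Ch^s$. Consider the part of the integral over $[r,2r]$, where $r=2^jh$. It is the empirical mean of a function bounded by $Cb(r)^{1-\ell}/r$ and supported in a tube of volume at most $Crb(r)^{\ell-1}$. Its variance is thus at most
\[
\frac C{n\,r\,b(r)^{\ell-1}}=C\,2^{-j/\ell}h^{2s}.
\]
Summing the standard deviations, we get $\E|\hat{\mathcal R}_i(\theta)-\mathcal R_if(\theta)|\le Ch^s$.

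\emph{Step 4. The final estimator.}
Put
\[
\mathcal N(\varphi)=\|\varphi-\bar f^{\,2}_h\|_{L^{8\ell}}+\sum_i\Big(h^{-\ell}\int_{B(\tilde x_i,h)}|\varphi-\bar f^{\,2}_h|+\|\mathcal R_i\varphi-\hat{\mathcal R}_i\|_{L^1}\Big).
\]
We have shown that $\E\,\mathcal N(f)\le Ch^s$. Let $\hat f$ minimize $\mathcal N$ over the $\varphi\in\HH(s,L)$ with $\|\varphi-\tilde f\|_{L^{8\ell}}\le h^{s-1/8}$, and let $\hat S\in\mathcal S_{\hat f}$. On $\mathcal G$ the function $f$ is admissible, so $u=\hat f-f$ satisfies
\begin{equation}\label{eq:fit}
\|u\|_{L^{8\ell}}+\sum_i\Big(h^{-\ell}\int_{B(\tilde x_i,h)}|u|+\|\mathcal R_iu\|_{L^1}\Big)\le2\mathcal N(f).
\end{equation}

By \eqref{eq:interp}, both $u$ and $\tilde f-f$ are $O(h^{s-1/4})$ uniformly, and their gradients are $O(h^{s-5/4})$. By \eqref{eq:basic} and $s\ge3$, both $\tilde S$ and $\hat S$ lie in a ball $\mathcal B$ of radius $Ch^{11/8}$ around $S_f$. For $S\in\mathcal B$ and $0\le t\le1$, the $g_{f+tu}$-geodesics from $x_i$ stay within $Ch^{11/8}$ of the corresponding $g_{\tilde f}$-geodesics from $\tilde x_i$, by Gronwall's lemma. Therefore
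\[
\|\mathcal R^h_{f+tu,x_i}u\|_{L^1}\le\|\mathcal R_iu\|_{L^1}+Ch^{s-5/4+11/8}\log(1/h)\le\|\mathcal R_iu\|_{L^1}+Ch^s .
\]
By Proposition \ref{prop:lip}, \eqref{eq:interp} and \eqref{eq:fit}, the Lipschitz constant of $\Phi_{\hat f}-\Phi_f$ on $\mathcal B$ is at most $C(h^s+\mathcal N(f))$. The first inequality of \eqref{eq:basic} gives $d_H(\hat S,S_f)\le C(h^s+\mathcal N(f))$ on $\mathcal G$. Since $d_H$ is bounded, taking expectations ends the proof.
\end{proof}

\subsection{Densities with two derivatives}

A density in $\HH(2,L)$ can be estimated uniformly at rate $(\log n/n)^{2/(\ell+4)}$. Its Fermat $k$-means cannot be estimated nearly as well.

\begin{thm}\label{thm:rough}
For every $\nu>1/(\ell+3)$ there are $L,\kappa,c>0$ such that
\[
\mathfrak R_n(2,L,\kappa)\ge c\,n^{-\nu}\qquad\text{for all large }n.
\]
For all $L$ and $\kappa$, and $n\ge2$, one has $\mathfrak R_n(2,L,\kappa)\le C(\log n/n)^{1/(\ell+4)}$.
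\end{thm}

To hide the stripes we use two priors with matching moments, a method of Lepski, Nemirovski and Spokoiny \cite{LNS}. Lemma \ref{lem:repair} brings the resulting densities back into a fixed class.

\begin{proof}
The kernel estimator with bandwidth $(\log n/n)^{1/(\ell+4)}$ has expected uniform error $O((\log n/n)^{2/(\ell+4)})$; apply \cite[Section 5.1]{GN} in each chart. Replace it by a nearest element of $\HH(2,L)$ and use \eqref{eq:basic}. This proves the upper bound. For the lower bound, fix a smooth regular density $f_0$, with the constants $\xi_*,\iota,c_*$ of Proposition \ref{prop:stripes}.

\emph{Step 1. Two priors.}
Fix an integer $m$ with $m(\nu(\ell+3)-1)>\nu(\ell-1)$. For large $\Theta$, Lagrange interpolation gives
\[
q(\xi_*^2)=\sum_{j=0}^ml_j\,q(j\Theta)\qquad\text{for every polynomial $q$ of degree at most $m$},
\]
where $l_0=1+O(1/\Theta)$ and $l_j=O(1/\Theta)$ for $j\ge1$. Hence the positive measures
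\[
\sum_{l_j>0}l_j\,\delta_{j\Theta}\qquad\text{and}\qquad\delta_{\xi_*^2}+\sum_{l_j<0}|l_j|\,\delta_{j\Theta}
\]
have the same mass and the same first $m$ moments. Normalize them, and let $\pi_0,\pi_1$ be the laws of symmetric variables whose squares have these two distributions. The moments of $\pi_0$ and $\pi_1$ agree up to order $2m$. As $\Theta\to\infty$, we have $\int|t|\,d\pi_0=O(\Theta^{-1/2})$ and $\pi_1(\{\xi_*\})\to1/2$. Fix $\Theta\ge\xi_*^2$ so that the first quantity is at most $\iota$ and the second is at least $1/3$.

Apply Proposition \ref{prop:stripes} with $A=\sqrt{m\Theta}$ and $\eta=n^{-\nu}$. From now on, constants may depend on $A,R,M$. Let the $\xi_j$ be i.i.d.\ with law $\pi_0$ or $\pi_1$. With probability tending to one, the hypothesis of (a) holds in the first case and that of (b) holds in the second.

\emph{Step 2. Restoring regularity.}
Apply Subsection \ref{ssec:tilt} to $f=f_\xi$, with $\mathcal D=\{\rho\}$ and a fixed small $\rho$ such that $4\sqrt\rho<R/2$. Let $G=F-l$. Since $\|f_\xi-f_0\|_\infty\le C\Delta^2$, inequality \eqref{eq:sandwich} shows that for $|a|\le\Delta$ all minimizers of $G(a,\cdot)$ lie in a ball $|S|\le C\Delta$, on which $|G|\le C\Delta^2$. For $S$ in this ball, the semiconcavity \eqref{eq:semia} implies
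\[
|G(a,S)-G(0,S)|\le C\Delta|a|\qquad(|a|\le\Delta/2).
\]
Take $\delta=\mu\Delta$, with $\mu$ so small that this is less than $c_*\Delta^2/2$ for $|a|\le\delta$. For such $a$, every minimizer $S$ of $\Phi_{f_\xi^a}$ satisfies
\begin{equation}\label{eq:sep}
|S|<\Delta/4\quad\text{in case (a)},\qquad\qquad\Delta/2<|S|\le C\Delta\quad\text{in case (b)}.
\end{equation}

Lemma \ref{lem:repair} applies to every $f_\xi$, with $K$ independent of $n$. By Fubini's theorem there is one $a\in B(0,\delta)$ for which the probabilities, under the two priors, that $f_\xi^a$ is not $\kappa$-regular add up to at most $1/5$. Fix this $a$. After normalization, all the other functions $f_\xi^a$ belong to a class $\mathcal F(2,L,\kappa)$ that does not depend on $n$, with adjusted values of $L$ and $\kappa$.

\emph{Step 3. The priors cannot be distinguished.}
Observe a Poisson process of intensity $2nf_\xi^a$. Let $\varphi_j=-\beta^{-1}\eta^2\chi_1(r/R)\zeta_j(\theta)\cos(\theta_1/\eta)$. These functions have disjoint supports. On the $j$th support the intensity is $2nf_0(1+\xi_j\varphi_j)$, and elsewhere it does not depend on $\xi$. Under either prior, the restrictions of the process to these regions are therefore independent.

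Let $\mathcal L_t$ be the likelihood ratio of the $j$th restriction for $\xi_j=t$ against $\xi_j=0$. Under the latter law,
\[
\E\,\mathcal L_t\mathcal L_{t'}=e^{tt'v_j},\qquad v_j=2n\int\varphi_j^2f_0\le Cn\eta^{\ell+3}\to0 .
\]
Consequently
\[
\E\Big(\int\mathcal L_t\,d(\pi_0-\pi_1)(t)\Big)^2=\sum_{i>2m}\frac{v_j^i}{i!}\Big(\int t^i\,d(\pi_0-\pi_1)(t)\Big)^2\le Cv_j^{2m}.
\]
Summing over $j$, the total variation distance between the two mixtures is at most $CN(n\eta^{\ell+3})^m$. This tends to zero by the choice of $m$.

\emph{Step 4. Conclusion.}
With probability tending to one the process has at least $n$ points. Given this event and $\xi$, a random choice of $n$ of them is an i.i.d.\ sample from the normalization of $f_\xi^a$. Let $\hat S$ be an estimator with maximal risk $\mathfrak r$ on $\mathcal F(2,L,\kappa)$. Apply it to this sample, and decide for $\pi_1$ when $|\hat S|>3\Delta/8$. By \eqref{eq:sep} and Markov's inequality, the two error probabilities add up to at most $1/5+C\mathfrak r/\Delta+o(1)$. By Step 3 their sum is at least $1-o(1)$. Hence $\mathfrak r\ge c\Delta\ge c\,n^{-\nu}$.
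\end{proof}

\end{document}
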